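# Exact Limits of Learning from Finitely Many Imperfect Observations: the Case of the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a multinomial process is observed through a known mechanism that can make some mistakes but not others. How much does the imprecise Dirichlet model learn from a finite sample? Piatti, Zaffalon and Trojani determined when its predictive probabilities remain equal to 0 or 1. We replace this alternative by optimal two-sided bounds, for every sample size and every function of the next outcome. The bounds coincide exactly when a simple covering condition holds. The prediction then has a closed form: it is the worst case over all the possible mistakes, however unlikely they are. We also find the exact range of the discontinuity at the perfect mechanism, and we show that for integer prior strength no mechanism makes the probability of an event more precise than perfect observation does. Finally, in general it is NP-hard to distinguish an almost vacuous prediction from an almost precise one.

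**Keywords.** Imprecise Dirichlet model, predictive inference, misclassification, prior near-ignorance, finite-sample bounds.

## 1 Introduction

Consider a process that emits independent and identically distributed symbols with unknown chances. If an event occurs $a$ times in $N$ trials, Walley's *imprecise Dirichlet model* (IDM) [9] of strength $s$ assigns it the predictive interval $[a/(N+s),(a+s)/(N+s)]$. In applications, however, the *ideal* symbols emitted by the process may differ from the *actual* symbols that are recorded. What becomes of the interval?

Piatti, Zaffalon and Trojani [5, Theorem 1] proved that it becomes $[0,1]$ if every mistake has positive probability. They also characterized, through the zeros of the emission matrix, when the upper probability of a category is below 1 and when its lower probability is above 0. With Hutter [6], they extended the vacuity result to arbitrary near-ignorance sets of priors and positive continuous likelihoods. These results decide whether a bound leaves its prior value, but they do not locate it when it does. For instance, on an ordinal scale where only neighbouring categories can be confused, they typically say no more about an upper probability than that it is less than 1.

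A different approach, followed by Zaffalon [10] and by Utkin and Augustin [8], uses no probabilistic model of the mechanism and takes the worst case over all the ideal datasets compatible with the observations. One would expect exact knowledge of the error probabilities to give sharper conclusions.

Our main result, Theorem 1 in Section 3, says precisely when it does. A covering condition on the zeros of the emission matrix is necessary and sufficient for the IDM to return exactly the worst-case bound. When the condition fails, the theorem gives the best bounds that the zeros of the observed rows can provide. Theorem 1 of [5] is recovered by asking when the bound equals 1. In Section 3.4 we compute all the limits of the prediction as the probability of error tends to zero.

Two further results concern arbitrary mechanisms. In Section 4 we bound the imprecision from below in terms of an effective sample size. In Section 5 we show that, unless P = NP, the closed form has no efficiently computable extension to all emission matrices, even as a crude approximation.

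## 2 The Imprecise Dirichlet Model with Imperfect Observations

### 2.1 The Model

Ideal symbols take values in $\mathcal X=\{1,\dots,k\}$, $k\ge2$, with chances $\theta$. Each one independently produces an actual symbol in a finite set $\mathcal O$, according to the column-stochastic *emission matrix* $\Lambda$ with entries $\lambda_{hj}:=P(\mathrm O=h\mid \mathrm X=j)$. The setting of [5] is $\mathcal O=\mathcal X$.

We observe $\mathbf o=(o_1,\dots,o_N)$, $N\ge1$, and denote the hidden ideal dataset by $\mathbf x=(x_1,\dots,x_N)$. The set of categories compatible with the $n$-th observation,
$$A_n:=\{j:\lambda_{o_nj}>0\},$$
is assumed to be non-empty.

Fix $s>0$ and let $\mathcal T$ be the open unit simplex. The IDM consists of the Dirichlet priors $dir(s,\mathbf t)\propto\prod_j\theta_j^{st_j-1}$, $\mathbf t\in\mathcal T$. We write $\mathbb P_{\mathbf t}$ and $\mathbb E_{\mathbf t}$ for probability and expectation given $\mathbf o$. For a function $f:\mathcal X\to\mathbb R$ of the next ideal symbol, set
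$$E_{\mathbf t}(f\mid\mathbf o):=\mathbb E_{\mathbf t}\sum_j\theta_jf(j),\qquad \overline E(f\mid\mathbf o):=\sup_{\mathbf t\in\mathcal T}E_{\mathbf t}(f\mid\mathbf o).$$
An *event* is a non-empty proper subset $B$ of $\mathcal X$, which we identify with its indicator. This defines $\overline P(B\mid\mathbf o)$ and $\underline P(B\mid\mathbf o)=1-\overline P(\mathcal X\setminus B\mid\mathbf o)$. A subscript $B$ denotes summation over $B$, as in $\theta_B$.

Let $a_j$ be the number of occurrences of $j$ in $\mathbf x$. The posterior is a mixture of Dirichlet densities (see [1] and [5, Lemma 2]), and
$$\mathbb P_{\mathbf t}(\mathbf x)\propto\prod_{n=1}^N\lambda_{o_nx_n}\prod_{j=1}^k\prod_{i=0}^{a_j-1}(st_j+i),\tag{1}$$
$$(N+s)\,E_{\mathbf t}(f\mid\mathbf o)=s\sum_jt_jf(j)+\mathbb E_{\mathbf t}\sum_nf(x_n).\tag{2}$$

**Definition 1.** *A set $S\subseteq\mathcal X$ is a* cover *if it meets every $A_n$. A point $\mathbf t$ of the closed simplex is* admissible *if its support is a cover.*

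**Remark 1.** At an admissible $\mathbf t$ the weights in (1) have a positive sum, so (1) and (2) extend continuously to it. The extension is the posterior for the Dirichlet prior on the support of $\mathbf t$, and all the $x_n$ lie in that support. We may therefore take the supremum defining $\overline E$ over all admissible $\mathbf t$. Note also that the set $S(\mathbf x)$ of categories occurring in $\mathbf x$ is a cover whenever $\mathbf x$ has positive posterior probability.

### 2.2 Two Properties of the Posterior

Let $\mathbf x_{-n}$ be $\mathbf x$ without its $n$-th element, and let $b_j$ be its counts. From (1) we obtain the formula familiar from collapsed Gibbs sampling [3]:
$$\mathbb P_{\mathbf t}(x_n=j\mid\mathbf x_{-n})=\frac{\lambda_{o_nj}(st_j+b_j)}{\sum_l\lambda_{o_nl}(st_l+b_l)},\qquad\text{where }\sum_l(st_l+b_l)\le N+s.\tag{3}$$

**Definition 2.** *An ideal dataset $\mathbf x$ is* $\eta$-stable *if $\lambda_{o_nx_n}\ge\eta\,\lambda_{o_nj}$ for all $n$ and all $j\in S(\mathbf x)$.*

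**Lemma 1.** *Let $\mathbf t$ be admissible and $0<\eta\le1$.*

1. *$\mathbb P_{\mathbf t}(\mathbf x\text{ is not }\eta\text{-stable})\le\eta N(N+s)$.*
2. *If $j\in A_n$ and $t_j>0$, then $\mathbb P_{\mathbf t}(\lambda_{o_nx_n}\le\eta\lambda_{o_nj})\le\eta(N+s)/(st_j)$.*

*Proof.* 1. Fix $n$ and $\mathbf x_{-n}$. Let $\mu$ be the largest $\lambda_{o_nj}$ with $b_j\ge1$, or $0$ if $N=1$. Stability fails at $n$ only if $\lambda_{o_nx_n}<\eta\mu$, which requires $\mu>0$. The denominator in (3) is at least $\mu$, and the numerators of the offending categories sum to at most $\eta\mu(N+s)$. Now sum over $n$.

2. The same argument applies with $\lambda_{o_nj}$ in place of $\mu$, the denominator being at least $\lambda_{o_nj}st_j$. □

The first bound does not depend on $\mathbf t$. This is what allows us to control all the priors at once, including the nearly degenerate ones.

**Lemma 2.** *As long as $A_1,\dots,A_N$ stay fixed, $\overline E(f\mid\mathbf o)$ is continuous in $(s,\Lambda)$.*

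*Proof.* Multiply $s$ and the entries of the observed rows by factors in $[e^{-\gamma},e^{\gamma}]$. For every $\mathbf t$, each weight in (1) changes by a factor in $[e^{-2N\gamma},e^{2N\gamma}]$. By (2), the change in $E_{\mathbf t}(f\mid\mathbf o)$ tends to zero with $\gamma$, uniformly in $\mathbf t$. □

## 3 Predictive Probabilities in Finite Samples

### 3.1 Optimal Bounds and Exact Values

Define the *upper count* $K(f)$ by
$$\overline E(f\mid\mathbf o)=\frac{K(f)+s\max f}{N+s}.$$
With perfect observations, $K(f)=\sum_nf(o_n)$. In general we compare $K(f)$ with
$$u(f):=\sum_{n=1}^N\max_{A_n}f,\qquad c(f):=\max_{S\text{ cover}}\ \sum_{n=1}^N\min_{A_n\cap S}f.$$
Call a category *undominated* if it maximizes $f$ on every $A_n$ that contains it, and let $D(f)$ be the set of undominated categories. The objects $u(f)$, $c(f)$ and $D(f)$ depend on $\Lambda$ only through the zeros of its observed rows.

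**Theorem 1.** *For every $s$, $\Lambda$, $\mathbf o$ and $f$, the following statements hold.*

1. *$c(f)\le K(f)\le u(f)$.*

2. *The equality*
$$\overline E(f\mid\mathbf o)=\frac{\sum_n\max_{A_n}f+s\max f}{N+s}\tag{4}$$
*holds iff $D(f)$ is a cover, and iff $c(f)=u(f)$. Otherwise*
$$K(f)\le u(f)-\frac{\delta\chi}{N+s},\tag{5}$$
*where $\delta$ is the smallest positive difference between values of $f$, and $\chi$ is the smallest ratio $\lambda_{o_nj}/\lambda_{o_nl}$ over all $n$ and $j,l\in A_n$.*

3. *Assume that some symbol of $\mathcal O$ does not occur in $\mathbf o$, as can always be arranged by enlarging $\mathcal O$. As $\Lambda$ ranges over the emission matrices with the given sets $A_1,\dots,A_N$, the count $K(f)$ takes every value strictly between $c(f)$ and $u(f)$.*

*Proof.* 1. The upper bound follows from (2), because $x_n\in A_n$.

For the lower bound, take a cover $S$ attaining $c(f)$ and a global maximizer $j^*$ of $f$. Adding $j^*$ to $S$ changes none of the minima, so we may assume $j^*\in S$. For $\mathbf t$ with support $S$ we have $x_n\in A_n\cap S$. Hence the right-hand side of (2) is at least $s\sum_jt_jf(j)+c(f)$. Let $t_{j^*}\to1$.

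2. Suppose that $D(f)$ is a cover. Every element of $A_n\cap D(f)$ maximizes $f$ on $A_n$, so the choice $S=D(f)$ gives $c(f)=u(f)$. By Statement 1, this equality implies (4). It remains to prove (5) when $D(f)$ is not a cover, since (5) excludes (4).

Choose $m$ with $A_m\cap D(f)=\emptyset$. For each $j\in A_m$ there is an index $n(j)$ such that
$$j\in A_{n(j)},\qquad f(j)\le\max_{A_{n(j)}}f-\delta.$$
For all $\mathbf t\in\mathcal T$ we have
$$\mathbb P_{\mathbf t}(x_{n(j)}=j\mid x_m=j)\ge\frac{\chi}{N+s}.$$
This is trivial if $n(j)=m$. Otherwise it follows from (3) at the index $n(j)$, because $x_m=j$ forces $b_j\ge1$.

Each term of $\sum_n(\max_{A_n}f-f(x_n))$ is non-negative. Given any value of $x_m$, this sum is therefore at least $\delta$ with probability at least $\chi/(N+s)$. Taking expectations and using (2) yields (5).

3. Let $r_j$ be the rank of $f(j)$ among the distinct values of $f$, the smallest having rank 1. For $0<\eta<1/N$, put $\lambda_{o_nj}:=\eta^{r_j}$ if $j\in A_n$, and $\lambda_{o_nj}:=0$ otherwise. Distribute the remaining mass of each column over the unobserved symbols.

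If $\mathbf x$ is $\sqrt\eta$-stable and $j\in A_n\cap S(\mathbf x)$, then $r_{x_n}\le r_j+\frac12$, so $f(x_n)\le f(j)$. For such a dataset,
$$\sum_nf(x_n)=\sum_n\min_{A_n\cap S(\mathbf x)}f\le c(f).$$
By (2) and Lemma 1(1),
$$K(f)\le c(f)+\big(u(f)-c(f)\big)\sqrt\eta\,N(N+s).$$
Thus $K(f)\to c(f)$ as $\eta\to0$.

Now reverse the ranking, so that the largest value has rank 1, and fix $\mathbf t\in\mathcal T$. By Lemma 1(2), $f(x_n)=\max_{A_n}f$ for all $n$ with probability tending to 1. Therefore
$$\liminf_{\eta\to0}K(f)\ge u(f)-s\Big(\max f-\sum_jt_jf(j)\Big).$$
Since $\mathbf t$ is arbitrary, $K(f)\to u(f)$.

The matrices with the given sets $A_n$ form a convex set, so Lemma 2 supplies all the intermediate values. □

For an event $B$, the number $u(B)$ counts the observations compatible with $B$. Let $\Gamma(B)$ be the union of the sets $A_n$ that meet $B$.

**Corollary 1.** *We have*
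$$\overline P(B\mid\mathbf o)=\frac{u(B)+s}{N+s}$$
*iff no $A_n$ disjoint from $B$ is contained in $\Gamma(B)$. In that case, for every continuous non-decreasing $g:[0,1]\to\mathbb R$,*
$$\sup_{\mathbf t\in\mathcal T}\mathbb E_{\mathbf t}\,g(\theta_B)=\mathbb E\,g(Z),\qquad Z\sim\mathrm{Beta}\big(u(B)+s,\;N-u(B)\big),$$
*where $Z=1$ if $u(B)=N$.*

*Proof.* We have $D(B)=B\cup(\mathcal X\setminus\Gamma(B))$, so the first claim is Statement 2.

Given $\mathbf x$, the chance $\theta_B$ has a beta law with first parameter $a_B+st_B\le u(B)+s$ and with parameters summing to $N+s$. These laws are weakly continuous and stochastically increasing in the first parameter. This gives one inequality. If $\mathbf t$ has support $D(B)$, then $a_B=u(B)$ almost surely, and letting $t_B\to1$ gives the other. □

The second claim yields, for example, the upper probability that at least a given number of the next several outcomes fall in $B$.

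**Remark 2.** If $u(B)=N$, the condition of Corollary 1 holds trivially. Together with Statement 1, this shows that $\overline P(B\mid\mathbf o)=1$ iff $B$ is a cover. The choices $B=\{i\}$ and $B=\mathcal X\setminus\{i\}$ give the three statements of [5, Theorem 1].

**Remark 3.** The probability that the next *actual* symbol is $h$ corresponds to $f(j)=\lambda_{hj}$, to which Statements 1 and 2 apply. In particular, its upper probability stays at the prior value $\max f$ iff the maximizers of $f$ form a cover. Indeed, if they do, then $D(f)$ is a cover and $u(f)=N\max f$. If they do not, then $u(f)<N\max f$.

### 3.2 Examples

In both examples $\mathcal O=\mathcal X$, and each symbol $h$ has been observed $n_h>0$ times.

**Example 1.** Consider an ordinal scale with errors of size at most $r\ge1$, so that $\lambda_{hj}>0$ iff $|h-j|\le r$. Let $B=\{i,\dots,i'\}$. Then $\Gamma(B)$ consists of the categories within distance $2r$ of $B$.

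The compatible set of a symbol $h>i'+r$ is contained in $\Gamma(B)$ iff $k\le i'+2r$, and the left side is symmetric. Hence
$$\overline P(B\mid\mathbf o)=\frac{s+\sum_{h:\,i-r\le h\le i'+r}n_h}{N+s}$$
iff neither $i-1$ nor $k-i'$ lies in $(r,2r]$.

Take $k=7$, $r=1$, $s=2$ and $n_h=100$ for all $h$. The predictive intervals are exactly as follows.

| Event | Perfect observation | Any positive probabilities of adjacent errors |
|---|---|---|
| $\{4\}$ | $[100/702,\ 102/702]$ | $[0,\ 302/702]$ |
| $\{1,2,3\}$ | $[300/702,\ 302/702]$ | $[200/702,\ 402/702]$ |

**Example 2.** Let $k=5$, $r=1$ and $B=\{3\}$, so that the condition fails. Every cover meets $\{1,2\}$ and $\{4,5\}$. Hence the observations of 2 and 4 contribute nothing to $c(B)$, and the cover $\{1,3,5\}$ shows that $c(B)=n_3$. Theorem 1 gives $n_3\le K(B)<n_2+n_3+n_4$.

### 3.3 Discussion

As pointed out in [5], a nearly degenerate prior explains inconvenient data as mistakes. Theorem 1 measures how far this can go when some mistakes are impossible.

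A prior can suppress any set of categories, provided that the remaining ones form a cover. If a cover can be made of undominated categories, all the competing explanations disappear, and the sizes of the error probabilities become irrelevant. Otherwise some observation forces a dominated category into the ideal dataset. From then on that category has weight at least 1 in (3), whatever its prior weight, and it competes for the other observations.

### 3.4 The Case of Small Probabilities of Error

We now quantify the discontinuity discovered in [5]. Let $\mathcal O=\mathcal X$, and fix the positions of the zeros of $\Lambda$, none of them on the diagonal. No unobserved symbol is needed here.

For a cover $S$, put $F_n^-(S)=F_n^+(S):=f(o_n)$ if $o_n\in S$. If $o_n\notin S$, put
$$F_n^-(S):=\min_{A_n\cap S}f,\qquad F_n^+(S):=\max_{A_n\cap S}f.$$
Let $c^\pm(f):=\max_{S\text{ cover}}\sum_nF_n^\pm(S)$.

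**Theorem 2.** *The limits of $K(f)$ along sequences $\Lambda\to I$ with the prescribed zeros form exactly the interval $[c^-(f),c^+(f)]$. For an event, $c^+(B)=u(B)$.*

*Proof.* The case of a diagonal pattern is trivial. Otherwise let $\varepsilon>0$ be the largest off-diagonal entry. We take it so small that $3\varepsilon\le1$ and all the diagonal entries are at least $1/2$. Adding a global maximizer $j^*$ of $f$ to a cover decreases no $F_n^\pm$, so both maxima are attained at covers containing $j^*$.

Fix such a cover $S$ and a point $\mathbf t$ with support $S$. By Lemma 1(2), with probability tending to 1 we have $x_n=o_n$ whenever $o_n\in S$. On that event $\sum_nf(x_n)\ge\sum_nF_n^-(S)$. Letting first $\Lambda\to I$ and then $t_{j^*}\to1$ in (2), we get $\liminf K(f)\ge c^-(f)$.

If $\mathbf x$ is $3\varepsilon$-stable and $o_n\in S(\mathbf x)$, then $\lambda_{o_nx_n}\ge3\varepsilon/2$, which forces $x_n=o_n$. For these datasets $\sum_nf(x_n)\le\sum_nF_n^+(S(\mathbf x))\le c^+(f)$. Lemma 1(1) gives $\limsup K(f)\le c^+(f)$.

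To reach the lower endpoint, give the non-zero off-diagonal entries of column $j$ the value $\eta^{r_j}$, with the increasing ranks used in Theorem 1. For small $\eta$, a $\sqrt\eta$-stable dataset has $x_n=o_n$ if $o_n\in S(\mathbf x)$, and otherwise $x_n$ minimizes $f$ on $A_n\cap S(\mathbf x)$. Thus $\sum_nf(x_n)\le c^-(f)$, and Lemma 1(1) shows that $K(f)\to c^-(f)$.

To reach the upper endpoint, reverse the ranks. For fixed $\mathbf t$ with support $S$, Lemma 1(2) gives $f(x_n)=F_n^+(S)$ for all $n$ with probability tending to 1. Choosing $S$ optimally and then letting $t_{j^*}\to1$, we get $K(f)\to c^+(f)$.

Lemma 2, applied on the segments joining these two families of matrices, gives all the intermediate limits.

Finally, for an event take the cover $S=B\cup\{o_n:A_n\cap B=\emptyset\}$. If $A_n$ meets $B$, then either $o_n\in B$ or $o_n\notin S$, and in both cases $F_n^+(S)=1$. Hence $c^+(B)\ge u(B)$, and the reverse inequality is clear. □

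In Example 2 we have $c^-(B)=n_3$ and $c^+(B)=n_2+n_3+n_4$. Depending on how the errors vanish, the jump of the upper probability at $\Lambda=I$ can be any number from $0$ to $(n_2+n_4)/(N+s)$.

## 4 The Least Possible Imprecision

Under perfect observation every event has imprecision $s/(N+s)$. Formula (2) does not show that imperfect observation gives at least as much, because the law of $\mathbf x$ changes with $\mathbf t$ and could offset the first term. For integer $s$, which includes the values 1 and 2 suggested in [9], we prove a stronger bound. Define the *effective sample size*
$$N_*:=\sum_{n=1}^N(1-\kappa_n)\le N,\qquad\kappa_n:=\frac{\min_j\lambda_{o_nj}}{\max_j\lambda_{o_nj}}.$$

**Theorem 3.** *For every $s$, $\Lambda$, $\mathbf o$ and every event $B$,*
$$\overline P(B\mid\mathbf o)-\underline P(B\mid\mathbf o)\ge\frac{\lfloor s\rfloor}{N_*+s}.$$

*Proof.* By Lemma 2, it suffices to prove the bound $q/(N_*+s)$ for integers $q$ with $1\le q<s$. Fix $\mathbf t\in\mathcal T$ and put $Z:=\theta_B$. For $r=0,\dots,q$, consider the prior proportional to
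$$Z^r(1-Z)^{q-r}\,dir(s-q,\mathbf t).$$
Expanding the powers of $Z=\sum_{j\in B}\theta_j$ and $1-Z=\sum_{j\notin B}\theta_j$ shows that it is a finite mixture of priors of the IDM. Its posterior is a mixture of their posteriors. Therefore its posterior mean $\mu_r$ of $Z$ lies between $\underline P(B\mid\mathbf o)$ and $\overline P(B\mid\mathbf o)$. It is enough to show that
$$\mu_{r+1}-\mu_r\ge\frac1{N_*+s}\qquad(0\le r<q).\tag{6}$$

Let $\nu$ be the posterior for the prior proportional to $Z^r(1-Z)^{q-1-r}dir(s-q,\mathbf t)$, which is a mixture of Dirichlet densities of strength $s-1>0$. Under $\nu$, put $m:=\mathbb EZ$, $v:=\operatorname{Var}Z$ and $w:=\mathbb E[Z(1-Z)]>0$. The means $\mu_{r+1}$ and $\mu_r$ arise by weighting $\nu$ with $Z$ and with $1-Z$, respectively. Since $m(1-m)=v+w$,
$$\mu_{r+1}-\mu_r=\frac vm+\frac v{1-m}=\frac v{v+w}.\tag{7}$$

With $m_n:=\min_j\lambda_{o_nj}$, write the $n$-th factor of the likelihood as
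$$\ell_n(\theta)=m_n+\sum_j(\lambda_{o_nj}-m_n)\theta_j.$$
Expanding the product of these factors represents $\nu$ as a finite mixture of Dirichlet densities. Let $J$ be the mixture index. It records one component of the prior and one summand of each $\ell_n$. Let $R$ be the number of non-constant summands chosen.

Given $J$, the density has strength $s-1+R$, so the moments of the beta law give
$$\operatorname{Var}(Z\mid J)=\frac{\mathbb E[Z(1-Z)\mid J]}{s-1+R}.$$
Given $\theta$, the $n$-th summand is non-constant with probability $1-m_n/\ell_n(\theta)\le1-\kappa_n$. Hence $\mathbb E(R\mid\theta)\le N_*$. The law of total variance and Jensen's inequality, applied conditionally on $\theta$, now yield
$$v\ge\mathbb E\,\frac{Z(1-Z)}{s-1+R}\ge\frac w{s-1+N_*}.$$
Inserting this in (7) proves (6). □

The use of the variance decomposition over completed data follows the idea of the missing information principle [4].

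**Remark 4.** For integer $s$, perfect observations give equality. The weights $1-\kappa_n$ are also optimal. Let $k=2$, and take one observation identifying each category and $M$ observations whose row is proportional to $(1,\kappa)$, with $0<\kappa<1$. The posterior density of $y=\theta_2$ is proportional to
$$y^{st_2}(1-y)^{st_1}\big(1-(1-\kappa)y\big)^M.$$
Rescaling $y$ by $(1-\kappa)M$ and using dominated convergence gives $(1-\kappa)M\,\mathbb E_{\mathbf t}\theta_2\to1+st_2$, uniformly in $\mathbf t$. The ratio of the two sides in Theorem 3 therefore tends to 1 as $M\to\infty$.

## 5 The Difficulty of the Remaining Cases

Exact vacuity can be read off the zeros of $\Lambda$, and so can the validity of (4). Approximate vacuity behaves quite differently. The idea of encoding a choice of categories through small Dirichlet parameters appears in the hardness results of Sontag and Roy [7] for topic models with a single prior. Here the choice is made by the optimization over $\mathbf t$, and the mechanism is almost perfect.

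**Theorem 4.** *Fix rational numbers $s>0$, $0<\varepsilon\le1/2$ and $0<\omega<1/2$. Given a square rational emission matrix with diagonal entries at least $1-\varepsilon$, a dataset listed symbol by symbol, and a category $y$, it is NP-hard to distinguish between the following cases.*

1. *$\underline P(y\mid\mathbf o)\le N^{-\omega}$ and $\overline P(y\mid\mathbf o)\ge1-N^{-\omega}$.*
2. *$\overline P(y\mid\mathbf o)\le N^{-\omega}$.*

*Proof.* Deciding whether a graph with vertex set $V$ and edge set $F$ has an independent set of size $q$, where $1\le q\le|V|$, is NP-complete [2]. We reduce from this problem.

*Construction.* Let $\mathcal X=\mathcal O=V\cup F\cup\{y,z,w\}$, so that $k\ge4$. Put $M:=k^d$, where the integer $d=d(s,\omega)$ is so large that, for all $k\ge4$,
$$M\ge\max(4k,1/s),\qquad\zeta:=\frac{33k(s+1)}M\le(2M^2)^{-\omega},\qquad M^{-2\omega}<\frac12.$$
The dataset contains $y$, $z$ and each edge once, each vertex $M$ times, and $w$ exactly $M^2$ times. Thus $M^2\le N\le M^2+Mk\le2M^2$ and $\zeta\le N^{-\omega}<1/2$. Set
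$$\tau:=\frac1{4q},\quad\sigma:=\frac{\tau(q-\frac12)}M,\quad\beta:=\frac\varepsilon k,\quad\eta:=\frac1{MN(N+s)},\quad\gamma:=\frac{\eta\beta}3.$$
The non-zero off-diagonal entries are:

- in the row of an edge $e$: $\lambda_{ev}=\beta$ for both endpoints $v$;
- in the row of a vertex $v$: $\lambda_{vy}=\gamma(1+\tau)$ and $\lambda_{vz}=\gamma$;
- in the row of $w$: $\lambda_{wy}=\gamma(1-\sigma)$, $\lambda_{wz}=\gamma$, and $\lambda_{we}=\beta$ for every edge $e$.

All of them are at most $\beta$, so the diagonal entries that complete the columns are at least $1-\varepsilon$. The construction takes polynomial time.

*The competition between $y$ and $z$.* Assume $t_y,t_z>0$. Let $\mathbf x'$ be $\mathbf x$ with $y$ and $z$ merged. Let $p$ be the number of vertex observations attributed to $\{y,z\}$, and $p'$ the corresponding number for the observations of $w$.

A priori, $\rho:=\theta_y/(\theta_y+\theta_z)$ has law $\mathrm{Beta}(st_y,st_z)$ and is independent of the merged vector of chances. Given $\mathbf o$ and $\mathbf x'$, its density is therefore proportional to
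$$\rho^{st_y}(1-\rho)^{st_z}e^{\varphi(\rho)},\qquad\varphi(\rho):=p\log(1+\tau\rho)+p'\log(1-\sigma\rho).$$
Suppose that $p'=M^2$, and put $L:=M/(32k)\le M\tau/8$. Then
$$\varphi'(\rho)=M\tau\left[\frac{p/M}{1+\tau\rho}-\frac{q-\frac12}{1-\sigma\rho}\right].$$
If $p\le M(q-1)$, the bracket is at most $-1/2$, so $\varphi'\le-L$. The density is then a gamma density with shape $st_y+1$ and rate $L$, multiplied by a non-increasing function. Such a factor cannot increase the mean, so
$$\mathbb E_{\mathbf t}(\rho\mid\mathbf x')\le32k(s+1)/M.\tag{8}$$
If $p\ge Mq$, the bracket is at least $q(1-\tau)-(q-\frac12)(1+2\sigma)\ge\frac14-2q\sigma\ge\frac18$, so $\varphi'\ge L$. The symmetric argument gives
$$\mathbb E_{\mathbf t}(1-\rho\mid\mathbf x')\le32k(s+1)/M.\tag{9}$$

*Graphs with no independent set of size $q$.* Let $\mathbf t\in\mathcal T$. By Lemma 1(1), $\mathbf x$ is $\eta$-stable with probability at least $1-1/M$. In the rows of $w$ and of the vertices, the entries in columns $y$ and $z$ are less than $\eta\beta$, while the other non-zero entries are at least $\beta$. A stable dataset thus falls into one of two cases.

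If it contains $w$ or an edge, then $p'=0$. For any $\mathbf x'$ with $p'=0$,
$$\mathbb E_{\mathbf t}(\theta_y\mid\mathbf x')\le\frac{Mk+s}{N+s}\le\frac{k(s+1)}M.$$

Otherwise $p'=M^2$, and each edge observation is attributed to an endpoint. The vertices absent from $\mathbf x$ then form an independent set. By stability, the observations of every other vertex are attributed to that vertex. Hence $p\le M(q-1)$, and (8) applies.

Since $\theta_y\le\rho$, we conclude that $\overline P(y\mid\mathbf o)\le1/M+32k(s+1)/M\le\zeta$.

*Graphs with an independent set $W$ of size $q$.* The set $\{y,z\}\cup(V\setminus W)$ is a cover. For $\mathbf t$ with this support, $p'=M^2$ and $p\ge Mq$ almost surely. By (9),
$$\mathbb E_{\mathbf t}(1-\theta_y)\le\mathbb E_{\mathbf t}(1-\rho)+\mathbb E_{\mathbf t}(1-\theta_y-\theta_z)\le\frac{32k(s+1)}M+\frac{Mk+s}{N+s}\le\zeta.$$
Hence $\overline P(y\mid\mathbf o)\ge1-\zeta$.

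For uniform $\mathbf t$, Lemma 1(2) shows that each observation of $w$ is attributed to $y$ with probability at most $2\gamma k(N+s)/s\le1/N$. Therefore $\mathbb E_{\mathbf t}a_y\le Mk+1$, and
$$\underline P(y\mid\mathbf o)\le\frac{Mk+1+s}{N+s}\le\zeta.\qquad\square$$

## 6 Conclusions

The vacuity found in [5] is the extreme case of an exact finite-sample identity. The IDM returns the worst case over all compatible ideal datasets iff the undominated categories form a cover. When they do not, the error probabilities matter, and Theorems 1 and 2 give the range over which they move the prediction. Two questions remain open.

1. Theorem 3 is sharp for integer $s$, but it gives nothing for $s<1$. What is the least possible imprecision when $s$ is not an integer?

2. Our proofs use the Dirichlet structure, whereas the vacuity theorem of [6] holds for all near-ignorance sets of priors. For which other sets does the covering condition characterize the worst-case prediction?

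## References

[1] J. M. Dickey, J.-M. Jiang, J. B. Kadane. Bayesian methods for censored categorical data. *J. Amer. Statist. Assoc.*, 82: 773–781, 1987.

[2] M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, San Francisco, 1979.

[3] T. L. Griffiths, M. Steyvers. Finding scientific topics. *Proc. Natl. Acad. Sci. USA*, 101 (suppl. 1): 5228–5235, 2004.

[4] T. Orchard, M. A. Woodbury. A missing information principle: theory and applications. *Proc. 6th Berkeley Symp. Math. Statist. Probab.*, Vol. 1, 697–715, 1972.

[5] A. Piatti, M. Zaffalon, F. Trojani. Limits of learning from imperfect observations under prior ignorance: the case of the imprecise Dirichlet model. *Proc. ISIPTA '05*, Pittsburgh, 2005.

[6] A. Piatti, M. Zaffalon, F. Trojani, M. Hutter. Limits of learning about a categorical latent variable under prior near-ignorance. *Int. J. Approx. Reasoning*, 50: 597–611, 2009. arXiv:0904.4527.

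[7] D. Sontag, D. M. Roy. Complexity of inference in latent Dirichlet allocation. *Advances in Neural Information Processing Systems 24*, 2011.

[8] L. V. Utkin, T. Augustin. Decision making under incomplete data using the imprecise Dirichlet model. *Proc. ISIPTA '05*, Pittsburgh, 2005.

[9] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *J. R. Statist. Soc. B*, 58(1): 3–57, 1996.

[10] M. Zaffalon. Exact credal treatment of missing data. *J. Statist. Plann. Inference*, 105(1): 105–122, 2002.
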